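\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\uS}{\underline{S}}
\renewcommand{\hat}{\widehat}

\title[Efficiency of ULFS--KDPE beyond the RKHS]{Efficiency of the Kernel Debiasing Flow beyond the RKHS: Sharp Smoothness Thresholds and the Choice of Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The ULFS--KDPE estimator of Chen, Liu and Malenica moves a pilot density along a Gaussian-kernel flow until an empirical score falls below a tolerance $\delta_n$. Its existing efficiency theorem assumes Donsker and remainder conditions on the output of the flow, and in effect requires the influence function to lie in the Gaussian RKHS. We prove efficiency of the same estimator with no assumption on its output and no sample splitting. With $d$ continuous covariates, take $\delta_n=\exp(-n^{1/(2d)})$ and consider parameters with a quadratic remainder. If the log-ratio of the truth to the pilot has H\"older smoothness $s>d$, the estimator is efficient for every square-integrable influence function, even when the pilot is inconsistent. If the pilot merely has Kullback--Leibler error $o_P(n^{-1/2})$, it is efficient for every influence function of smoothness $\beta>d/2$. Both thresholds are sharp for this estimator, and polynomially small tolerances can fail at every finite smoothness. The proofs rest on a deterministic likelihood oracle inequality for the flow and on a linearization that stays valid for exponentially long times.
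\end{abstract}

\maketitle

\section{Introduction}

A plug-in estimator built from a flexible estimate of the data distribution usually carries a first-order bias. Targeted maximum likelihood estimation (TMLE) removes this bias by moving the estimate in the direction of the efficient influence function (EIF) \cite{vdLR}, and the universal least favorable submodel (ULFS) does so along a single path \cite{vdLG}. Both need the EIF of the chosen parameter. Kernel debiased plug-in estimation (KDPE) uses the functions of a reproducing kernel Hilbert space (RKHS) instead, so that one fitted distribution can serve many parameters \cite{Cho}.

Chen, Liu and Malenica \cite{CLM} combined these ideas. Their estimator, ULFS--KDPE, follows a differential equation on densities driven by a Gaussian kernel of fixed bandwidth. It stops when an empirical score is at most $\delta_n$. Their main result \cite[Theorem 6.4]{CLM} gives efficiency for $\delta_n=o(n^{-2})$ under three hypotheses on the \emph{output} of the flow: a Donsker condition, a negligible second-order remainder, and approximability of the EIF by functions of bounded RKHS norm. The last hypothesis places the EIF in the Gaussian RKHS itself, which fails even for the mean of the outcome (Remark~\ref{rem:old}). The aim stated in \cite{CLM}, efficiency for all gradients in the $L^2$-closure of the RKHS, is therefore not reached by that theorem. The theorem also leaves open whether the flow keeps the accuracy of its pilot.

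In this paper we answer both questions without changing the flow or the kernel. The tolerance turns out to be a smoothing parameter. Stopping at level $\delta$ acts like fitting a polynomial exponential tilt of the pilot, with degree of order
\begin{equation}\label{eq:k}
k(\delta):=\frac{\log(1/\delta)}{\log\log(1/\delta)} .
\end{equation}
Efficiency beyond the RKHS calls for a degree that grows like a power of $n$, and hence for an exponentially small tolerance.

\subsection{Contributions}
First, we prove that the stopped flow nearly maximizes the likelihood over a large RKHS ball (Theorem~\ref{thm:oracle}). The usual argument for convex gradient flows does not apply, because the preconditioner changes along the path. Second, we derive a Kullback--Leibler rate for the output, for a pilot that may depend on the sample in any way (Theorem~\ref{thm:rate}). Third, our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) proves efficiency for H\"older gradients from a black-box pilot, and for \emph{all} square-integrable gradients when the pilot error is smooth. One tolerance, depending only on $n$ and $d$, serves in all cases. Finally, we show that neither smoothness threshold can be lowered, and we give necessary conditions on the tolerance (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:sharp}).

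\subsection{Related Work}
Among methods that use the EIF, the closest work is that of Liu, Lopatto and Malenica \cite{LLM}. They derive efficiency of the one-step TMLE from conditions on its initialization. Their path is cross-fitted and is driven by the known EIF of one weighted treatment effect. We share their goal of avoiding assumptions on the output, for a flow that treats infinitely many scores and uses no EIF.

Among kernel methods, the theorem for iterative KDPE \cite{Cho} also assumes Donsker and remainder conditions at the final estimate. Ridge boosting \cite{BXF} gives one regression fit that is efficient for linear functionals whose Riesz representers lie in the RKHS. Hirshberg and Wager \cite{HW} allow rough representers when the regression error is regular. Their estimator is a weighted correction for linear functionals of a regression function, and Theorem~\ref{thm:main}(b) shows a similar trade-off for a nonlinear density flow and nonlinear parameters.

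Efficient plug-in estimation by sieves and undersmoothing is studied in \cite{Shen,BR,QLC,vdLBC,Hou}. From that literature we take the device of splitting the gradient into a part whose score equation is solved and a small residual. The rate in Theorem~\ref{thm:rate} has the form found by Barron and Sheu \cite{BS} for exact maximum likelihood in polynomial exponential families. In regression, a fixed Gaussian kernel is known to adapt to finite smoothness under exponentially small regularization \cite{LB,LR}, and early stopping is known to act as a spectral filter \cite{YRC}. Our contribution is to prove that the nonlinear, data-dependent flow of \cite{CLM} has such properties, and to determine the resulting thresholds for efficiency.

\section{Problem Setup and Notation}

We use the setting of \cite{CLM}. The observations $O_i=(X_i,A_i,Y_i)$, $i\le n$, are i.i.d.\ with law $P^*$ on $\OO=[0,1]^d\times\{0,1\}^2\subset\R^{d+2}$. Densities are taken with respect to $\mu$, the product of Lebesgue and counting measures, and the model is nonparametric. The four copies of $[0,1]^d$ in $\OO$ are called slices. The pilot $P_0$ has density $p_0$, and we put
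\[
g^*:=\log(p^*/p_0).
\]
The following is in force throughout.

\begin{assumption}\label{ass:basic}
The density $p^*$ is bounded above and bounded away from zero. The pilot $p_0$ is a positive density that depends measurably on the sample. The tolerance $\delta_n>0$ is deterministic, and $\delta_n\le n^{-2}$ for large $n$.
\end{assumption}

\noindent\textbf{Notation:} We write $Pf=\int f\,dP$, and $\Pn$ is the empirical measure. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ without subscript refer to $L^2(P^*)$. The H\"older space $C^s$ is defined slice by slice, and $C^0$ is the space of continuous functions. Put $k_n=k(\delta_n)$, $N=k_n^d$ and $\NN(x)=e^x-1-x$. For positive densities,
\[
\KL(Q\|P)=Q\,\NN(\log(p/q))\ \ge\ H^2(P,Q):=\int(\sqrt p-\sqrt q)^2d\mu .
\]
Constants $c,C>0$ do not depend on $n$, $t$ or $\delta$, and may change from line to line.

\subsection{Target Parameter}
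Let the real parameter $\Psi$ be pathwise differentiable at $P^*$, with canonical gradient $\phi^*\in L^2_0(P^*)$. Define
\[
R(P):=\Psi(P)-\Psi(P^*)-P\phi^*.
\]
We use one of two conditions on $R$, for $P$ with positive density. Neither involves the estimator, and the second implies the first.

\begin{assumption}\label{ass:loc}
$|R(P)|\le C\,\KL(P^*\|P)$ whenever $\|\log(p/p^*)\|_\infty\le c$.
\end{assumption}

\begin{assumption}\label{ass:KL}
$|R(P)|\le C\,\KL(P^*\|P)$ whenever $\KL(P^*\|P)\le c$.
\end{assumption}

Assumption~\ref{ass:loc} says that $R(P)=O(\|p-p^*\|^2)$ for $p$ uniformly close to $p^*$. It holds for $P\varphi$ with any $\varphi\in L^2(P^*)$, for $\int p^2d\mu$, and for the entropy. The causal parameters of \cite{CLM} satisfy Assumption~\ref{ass:KL}, as the next result shows. Write $\bar Q_P(a,x)=\E_P[Y\mid A=a,X=x]$, and let $e^*(a\mid x)$ be the true propensity score.

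\begin{proposition}\label{prop:ate}
For $a\in\{0,1\}$ and bounded measurable $\omega$, the parameter $\Psi(P)=\E_P[\omega(X)\bar Q_P(a,X)]$ satisfies Assumption~\ref{ass:KL}, with
\[
\phi^*(O)=\omega(X)\Bigl[\frac{1\{A=a\}}{e^*(a\mid X)}\{Y-\bar Q_{P^*}(a,X)\}+\bar Q_{P^*}(a,X)\Bigr]-\Psi(P^*).
\]
Assumption~\ref{ass:KL} also holds for any locally $C^2$ function of finitely many such parameters. This includes the average treatment effect, the risk ratio and the odds ratio.
\end{proposition}

The proof is in Appendix~\ref{app:A}. Discontinuous weights $\omega$ give subgroup effects and values of treatment rules, whose gradients have no H\"older smoothness.

\section{Preliminaries}

\subsection{The Gaussian RKHS}
Fix $\sigma>0$ and let $K(o,o')=\exp(-|o-o'|^2/2\sigma^2)$ on $\OO$, with RKHS $\HH$ and sections $K_o=K(o,\cdot)$. Put $\kappa=\min K>0$. We have $\|h\|_\infty\le\|h\|_\HH$. The mean embedding $m_P=\int K_o\,dP(o)$ satisfies $\langle h,m_P\rangle_\HH=Ph$. Both $m_P(o)$ and $\langle m_P,m_Q\rangle_\HH$ lie in $[\kappa,1]$. The orthogonal projection onto $\{h\in\HH:Ph=0\}$ is $\Pi_Ph=h-(Ph)m_P/\|m_P\|_\HH^2$, so
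\begin{equation}\label{eq:proj}
\|h-\Pi_Ph\|_\infty\le|Ph|/\kappa .
\end{equation}

\subsection{Polynomials}
Let $\V_j$ be the space of functions that, on each slice, are polynomials of degree less than $j$ in each coordinate. Its dimension is $4j^d$. By Jackson's theorem \cite[Chapter 5]{Timan}, each $\varphi\in C^s$ with $s>0$ is within $Cj^{-s}\|\varphi\|_{C^s}$ of $\V_j$ in the uniform norm. The Legendre polynomials $\mathsf L_i$ satisfy \cite[Chapter VII]{Szego}
\begin{equation}\label{eq:leg}
(2i+1)\,\mathsf L_i(\cos\vartheta)^2\le\min\{2i+1,\ C/\sin\vartheta\},\qquad 0<\vartheta<\pi .
\end{equation}
Write $x_l=(1+\cos\vartheta_l)/2$. Let $\varpi$ be the measure that gives each slice mass one and makes $(\vartheta_1,\dots,\vartheta_d)$ uniform on $[0,\pi]^d$. Expand $q$ in Legendre polynomials and $q^2$ in Chebyshev polynomials. Cauchy--Schwarz then gives the Nikolskii inequalities
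\begin{equation}\label{eq:nik}
\|q\|_\infty\le j^d\|q\|_{L^2(\mu)},\qquad \|q\|_\infty^4\le(4j)^d\int q^4d\varpi,\qquad q\in\V_j .
\end{equation}

\subsection{A Maximal Inequality}\label{sec:max}
Let the process $(Z_u)_{u\ge0}$ have continuous paths, with $Z_0=0$ and $\E|Z_u-Z_{u'}|^4\le|\nu(u)-\nu(u')|^2$ for a continuous monotone function $\nu$ with values in $[0,V]$. Then $\E\sup_uZ_u^4\le CV^2$. This is \cite[Corollary 2.2.5]{vdVW} for the $L^4$ norm and the semimetric $|\nu(u)-\nu(u')|^{1/2}$.

\section{The ULFS--KDPE Flow}

Let $\bar m=m_{\Pn}$ and $\hat Ch=n^{-1}\sum_ih(O_i)K_{O_i}$. The flow of \cite{CLM} starts at $p_0$ and solves
\begin{equation}\label{eq:flow}
\frac{d}{dt}\log p_t=D_t,\qquad D_t:=\Pi_{P_t}\hat Cv_t,\qquad v_t:=\Pi_{P_t}\bar m .
\end{equation}
Here $v_t$ is the element denoted $m_n^{(t)}$ in \cite{CLM}. Define
\[
f_t=\int_0^tD_u\,du,\qquad \ell(t)=\Pn f_t,\qquad S(t)=\Pn D_t,\qquad \uS(t)=\min_{u\le t}S(u).
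\]
Thus $p_t=p_0e^{f_t}$, $\ell$ is the gain in log-likelihood, and $S$ is the empirical score. The estimator is $\Psi(\hat P_n)$, where
\[
\tau(\delta):=\inf\{t\ge0:S(t)\le\delta\},\qquad t_n:=\tau(\delta_n),\qquad \hat P_n:=P_{t_n}.
\]

\begin{lemma}[Basic properties]\label{lem:basic}
The flow exists and is unique for all $t\ge0$. Moreover $\|f_t\|_\HH\le t$, $\tau(\delta)<\infty$ for every $\delta>0$, and
\begin{equation}\label{eq:S}
\dot\ell(t)=S(t)=\Pn v_t^2\ge\|v_t\|_\HH^4,\qquad \dot S(t)\le\frac{S(t)\,P_tv_t^2}{2\kappa^2}.
\end{equation}
\end{lemma}

Apart from the bound on $\dot S$, these facts are essentially in \cite{CLM} for smooth pilots. Appendix~\ref{app:A} gives a proof for general pilots.

\section{Theoretical Results}

\subsection{An Oracle Inequality for the Flow}
Our first result is deterministic. It shows that a small score certifies a nearly maximal likelihood, however long the flow has run.

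\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $\theta=\kappa/(8+8\kappa)$. For every sample, every $t\ge0$ and every $g\in\HH$ with $P_0e^g=1$,
\[
\Pn g-\Pn f_t\le\|g\|_\HH\,\uS(t)^\theta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:A}. The small exponent costs only a constant factor later, since $k(\delta^\theta)\asymp k(\delta)$.

\subsection{Rate of Convergence}
Up to a variance term, the flow keeps the accuracy of any pilot. It also corrects a pilot whose error is smooth.

\begin{theorem}[Rate]\label{thm:rate}
Let $k_n^d=o(n^{1/2})$, and suppose that one of the following holds.
\begin{itemize}
\item[(P1)] $\KL(P^*\|P_0)=O_P(r_n^2)$ for a bounded deterministic sequence $r_n$.
\item[(P2)] $\|g^*\|_{C^s}=O_P(1)$ for some $s>0$. In this case put $r_n=k_n^{-s}$.
\end{itemize}
Then $t_n\le n/\delta_n$ with probability tending to one, and
\[
\KL(P^*\|\hat P_n)=O_P(r_n^2+k_n^d/n).
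\]
\end{theorem}

The proof is in Appendix~\ref{app:B}. Condition (P2) holds for the uniform pilot if $p^*\in C^s$. It also holds for rough $p^*$ if the pilot shares the rough factor, for instance a known propensity score. For $s>d/2$ and $k_n\asymp n^{1/(2s+d)}$, it gives the classical rate $n^{-2s/(2s+d)}$.

\subsection{Asymptotic Linearity and Efficiency}
We seek the expansion
\begin{equation}\label{eq:eff}
\Psi(\hat P_n)-\Psi(P^*)=\Pn\phi^*+o_P(n^{-1/2}),
\end{equation}
which implies that the estimator is regular and efficient \cite[Lemma 25.23]{vdV}.

\begin{theorem}[Efficiency]\label{thm:main}
Expansion \eqref{eq:eff} holds in each of the following cases.
\begin{itemize}
\item[(a)] Assumption~\ref{ass:KL} holds, $\phi^*\in C^\beta$ for some $\beta>d/2$, either (P1) or (P2) holds with $r_n=o(n^{-1/4})$, and
\[
k_n/\log n\to\infty,\qquad r_nk_n^{-\beta}=o(n^{-1/2}),\qquad k_n^d=o(n^{1/2}).
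\]
\item[(b)] Assumption~\ref{ass:loc} holds, $\phi^*\in L_0^2(P^*)$ is arbitrary, (P2) holds for some $s>d$, and
\[
k_n^{-s}=O(n^{-1/2}),\qquad k_n^{2d}(\log n)^{d+1}=O(n).
\]
\end{itemize}
\end{theorem}

\begin{corollary}[One tolerance for all cases]\label{cor:main}
Let $\delta_n=\exp(-n^{1/(2d)})$.
\begin{itemize}
\item[(a)] Suppose that $\KL(P^*\|P_0)=o_P(n^{-1/2})$, or that (P2) holds with $s>d/2$. Then \eqref{eq:eff} holds for every parameter satisfying Assumption~\ref{ass:KL} with $\phi^*\in C^\beta$ for some $\beta>d/2$.
\item[(b)] Suppose that (P2) holds with $s>d$. Then \eqref{eq:eff} holds for every parameter satisfying Assumption~\ref{ass:loc}.
\end{itemize}
\end{corollary}

The corollary is the special case $k_n=2d\,n^{1/(2d)}/\log n$ of the theorem. Since $\hat P_n$ does not depend on $\Psi$, efficiency holds jointly for any finite collection of these parameters.

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:D}. Part (b) cannot be obtained by multiplying an estimation rate by an approximation rate, because a general $\phi^*$ has no approximation rate. Appendix~\ref{app:C} shows instead that $\hat p_n/p^*-1$ lies within $O_P(n^{-1/2})$, in $L^2(P^*)$, of a one-parameter family of deterministic linear filters applied to $\Pn-P^*$.

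\begin{remark}[Comparison with the earlier theorem]\label{rem:old}
Assumption 4 of \cite{CLM} asks that the gradient at $\hat P_n$ be the $L^2(P^*)$ limit of a bounded sequence in $\HH$. A subsequence then converges weakly in $\HH$, and hence pointwise, so the gradient agrees almost everywhere with an element of $\HH$. The Gaussian RKHS of a cube contains no nonzero polynomial \cite{Minh}. The assumption thus excludes the mean of $Y$ and the mean of each covariate.

When $\phi^*$ does lie in $\HH$, our results also recover efficiency at the original tolerance. Suppose that $\delta_n=o(n^{-2})$, that Assumption~\ref{ass:KL} holds, and that Theorem~\ref{thm:rate} applies with $r_n=o(n^{-1/4})$. Then $R(\hat P_n)=o_P(n^{-1/2})$. By \eqref{eq:S}, \eqref{eq:vh} and Lemma~\ref{lem:mom}, $|\Pn\phi^*-c_{t_n}\hat P_n\phi^*|\le\delta_n^{1/4}\|\phi^*\|_\HH$ with $c_{t_n}\to1$. This gives \eqref{eq:eff}.
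\end{remark}

\subsection{Sharpness}
A tolerance that is too small overfits, and one that is too large leaves a bias.

\begin{theorem}[Necessary conditions]\label{thm:sharp}
Let $P^*$ be uniform on $\OO$.
\begin{itemize}
\item[(a)] Suppose that $k_n^d\ne o(n^{1/2})$. Then, for every pilot, \eqref{eq:eff} fails for $\Psi(P)=\E_P[Y]+H^2(P,P^*)$. This parameter satisfies Assumption~\ref{ass:KL}, with $\phi^*=Y-1/2$.
\item[(b)] Suppose that $k_n^d=o(n^{1/2})$. Let $s>0$ and $\beta\ge0$, and let $r_n\to0$ be positive with $\limsup_n n^{1/2}r_nk_n^{-\beta}=\infty$. Then there are deterministic pilots with
\[
\KL(P^*\|P_0)\le r_n^2,\qquad \|g^*\|_{C^s}\le Cr_nk_n^s,
\]
and a fixed $\varphi\in C^\beta$, such that $n^{1/2}(\hat P_n-P^*)\varphi$ is not bounded in probability.
\end{itemize}
\end{theorem}

\begin{corollary}[The thresholds are sharp]\label{cor:sharp}
No tolerance sequence makes Corollary~\ref{cor:main}(a) true with $\beta=d/2$, and none makes Corollary~\ref{cor:main}(b) true with $s=d$. If $\delta_n=n^{-b}$ with $b\ge2$, then for every finite $\beta$ and every $\gamma\in(0,1/2)$, root-$n$ consistency fails for some linear parameter with gradient in $C^\beta$ and some pilots satisfying (P1) with $r_n=n^{-\gamma}$.
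\end{corollary}

Both proofs are in Appendix~\ref{app:D}. Taking $r_n=k_n^{-s}$ and $\beta=0$ also shows that the condition $k_n^{-s}=O(n^{-1/2})$ in Theorem~\ref{thm:main}(b) cannot be weakened.

\section{Discussion and Future Work}

ULFS--KDPE is efficient over the whole $L^2$-closure of its RKHS when the pilot error has more than $d$ derivatives and the tolerance is exponentially small. Neither requirement can be dropped in general. The proof of Theorem~\ref{thm:sharp}(b) uses the stopping rule only through $t_n\le n/\delta_n$. Its conclusion therefore applies to any rule that stops the flow at a time polynomial in $n$. This suggests using a shrinking bandwidth or a rougher kernel in practice.

Like the theory in \cite{CLM}, ours concerns the exact flow started from a joint density. It does not cover the Euler scheme, or the variant that holds the empirical covariate law fixed. Our lower bounds concern this estimator, and are not minimax bounds over all estimators. We have not determined the joint trade-off between $\beta\le d/2$ and $s\le d$, nor whether the logarithm in Theorem~\ref{thm:main}(b) is needed.

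\appendix

\section{The Flow and the Oracle Inequality}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:ate}]
Let $z(x)\in(0,\infty)^4$ list the values $p(x,a',y)$, and define $z^*(x)$ from $p^*$ in the same way. Then $\Psi(P)=\int\omega(x)F(z(x))\,dx$, where $F(z)=|z|_1z_{a1}/(z_{a0}+z_{a1})$. The function $F$ is smooth, $0\le F(z)\le|z|_1$, and $z^*(x)$ ranges in a compact subset of $(0,\infty)^4$. Hence
\[
|F(z)-F(z^*)-\nabla F(z^*)\cdot(z-z^*)|\le C\min\{|z-z^*|^2,|z-z^*|\}\le C|\sqrt z-\sqrt{z^*}|^2,
\]
with square roots taken coordinatewise. Computing $\nabla F$ and integrating gives $|R(P)|\le CH^2(P,P^*)$ with the stated bounded $\phi^*$. The last claim follows from Taylor's theorem and $|P\phi^*|\le CH(P,P^*)$.
\end{proof}

Write $m_t=m_{P_t}$. By the definition of the projection,
\begin{equation}\label{eq:bc}
v_t=\bar m-c_tm_t,\quad D_t=\hat Cv_t-b_tm_t,\quad c_t=\frac{\langle\bar m,m_t\rangle_\HH}{\|m_t\|_\HH^2},\quad b_t=\frac{\Pn[v_tm_t]}{\|m_t\|_\HH^2}.
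\end{equation}
In particular $\kappa\le c_t\le1/\kappa$, and
\begin{equation}\label{eq:vh}
\langle v_t,h\rangle_\HH=\Pn h-c_tP_th,\qquad h\in\HH .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For $f\in\HH$, let $P^f$ have density proportional to $p_0e^f$. The map $f\mapsto m_{P^f}$ is smooth from $\HH$ to $\HH$, and $\|m_{P^f}\|_\HH^2\ge\kappa$. So the vector field $f\mapsto\Pi_{P^f}\hat C\Pi_{P^f}\bar m$ is smooth, and its norm is at most one. It has a unique global integral curve $f_t$ from $0$, and $\|f_t\|_\HH\le t$. Since $\frac d{dt}\log P_0e^{f_t}=P^{f_t}\dot f_t=0$, the function $p_0e^{f_t}$ is a density and solves \eqref{eq:flow}.

Next, $S=\langle\bar m,\Pi_{P_t}\hat Cv_t\rangle_\HH=\langle v_t,\hat Cv_t\rangle_\HH=\Pn v_t^2$ and $\|v_t\|_\HH^2=\Pn v_t\le S^{1/2}$. Now \eqref{eq:bc} gives
\begin{equation}\label{eq:b}
b_t^2\le S(t)/\kappa,\qquad |b_t/c_t|\le S(t)^{1/2}/\kappa .
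\end{equation}
We have $\langle h,\dot m_t\rangle_\HH=P_t[hD_t]$. Since $D_t\perp m_t$, it follows that $\langle D_t,\dot v_t\rangle_\HH=-c_tP_tD_t^2$. Differentiating $\langle m_t,v_t\rangle_\HH=0$ gives $\langle m_t,\dot v_t\rangle_\HH=-P_t[v_tD_t]$. Therefore
\[
\tfrac12\dot S=\langle D_t+b_tm_t,\dot v_t\rangle_\HH=-c_tP_tD_t^2-b_tP_t[v_tD_t]\le\frac{b_t^2}{4c_t}P_tv_t^2,
\]
which proves \eqref{eq:S}.

Finally, fix $\epsilon>0$. The neighborhood $U_i=\{o:\|K_o-K_{O_i}\|_\HH\le\epsilon\}$ has positive $P_0$-mass, and $1\ge P_t(U_i)\ge P_0(U_i)e^{f_t(O_i)-\epsilon t}$. Thus $\int_0^tS=\ell(t)=o(t)$, and $\inf S=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Put $G(t)=\Pn(g-f_t)$, so that $\dot G=-S$. By Jensen's inequality, $P_t(g-f_t)\le\log P_0e^g=0$. Hence \eqref{eq:vh} gives
\begin{equation}\label{eq:conc}
G(t)\le\langle v_t,g-f_t\rangle_\HH\le S(t)^{1/4}\|g\|_\HH+\int_0^t|\langle v_t,D_u\rangle_\HH|\,du .
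\end{equation}
Since $m_u=(\bar m-v_u)/c_u$ and $\langle v_t,\bar m\rangle_\HH=\|v_t\|_\HH^2$,
\[
\langle v_t,D_u\rangle_\HH=\Pn[v_tv_u]-\frac{b_u}{c_u}\bigl(\|v_t\|_\HH^2-\langle v_t,v_u\rangle_\HH\bigr).
\]
If $S(t)\le S(u)$, then \eqref{eq:S} and \eqref{eq:b} bound its absolute value by $BS(t)^{1/4}S(u)^{3/4}$, where $B=1+2/\kappa$. Apply \eqref{eq:conc} at a time where $S$ attains its minimum over $[0,t]$. As $G$ is nonincreasing, we obtain, for every $t$,
\[
G(t)\le\uS(t)^{1/4}Z(t),\qquad Z(t):=\|g\|_\HH+B\int_0^tS(u)^{3/4}du .
\]
We may assume $G(t)>0$. Then $G$, $Z$ and $\uS$ are positive on $[0,t]$, and on that interval
\[
\dot Z=BS^{3/4}\le BS\,\uS^{-1/4}\le BSZ/G=-BZ\dot G/G .
\]
So $ZG^B$ is nonincreasing. Since $G(0)\le\|g\|_\HH$,
\[
G(t)^{1+B}\le\uS(t)^{1/4}Z(t)G(t)^B\le\uS(t)^{1/4}\|g\|_\HH^{1+B}.
\]
This is the claim, because $\theta=1/(4+4B)$.
\end{proof}

\section{Approximation and Rates}\label{app:B}

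\subsection{From Tolerance to Polynomial Degree}

\begin{lemma}\label{lem:approx}
There is $c_0>0$ such that the following holds for all small $\delta$, with $j=j(\delta):=\lfloor c_0k(\delta)\rfloor$ and $J(\delta):=\lceil21k(\delta)\rceil$.
\begin{itemize}
\item[(a)] For each $h\in\HH$ there is $q\in\V_{J(\delta)}$ with $\|h-q\|_\infty\le\delta^{10}\|h\|_\HH$.
\item[(b)] For each $q\in\V_j$ there is $h\in\HH$ with $\|h-q\|_\infty\le e^{-j}\|q\|_\infty$ and $\|h\|_\HH\le\delta^{-\theta/2}\|q\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
We use $k(\delta)\log k(\delta)\sim\log(1/\delta)$.

(a) Let $\gamma$ be the law $N(0,\sigma^{-2}I_{d+2})$. Since $K(o,o')=\int e^{i\omega\cdot(o-o')}d\gamma(\omega)$, we can write $h(o)=\int e^{i\omega\cdot o}a(\omega)\,d\gamma(\omega)$ with $\|a\|_{L^2(\gamma)}\le\|h\|_\HH$. On each slice, expand the exponential in $x$ up to total degree $J-1$ and take real parts. By Cauchy--Schwarz and $(2J-1)!!\le2^JJ!$, the error is at most $\|h\|_\HH(\sqrt{2d}/\sigma)^J/\sqrt{J!}$. For $J=J(\delta)$ this is at most $\delta^{10}\|h\|_\HH$.

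(b) Put $E(o)=\exp(-|o|^2/2\sigma^2)$ and $e_\alpha(o)=E(o)o^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ for multi-indices $\alpha$. Then $K(o,o')=\sum_\alpha e_\alpha(o)e_\alpha(o')$, so $\|e_\alpha\|_\HH\le1$. The function $q$ is a polynomial in $o$ of total degree at most $dj+2$. Its Chebyshev expansion shows that its absolute coefficients sum to at most $C^j\|q\|_\infty$. Let $\pi(o)=\sum_{l\le j}(|o|^2/2\sigma^2)^l/l!$ and $h=E\pi q$. For large $j$ we have $|1-E\pi|\le C^j/j!\le e^{-j}$ and
\[
\|h\|_\HH\le C^j\sqrt{((d+2)j+2)!}\,\|q\|_\infty\le j^{Cj}\|q\|_\infty .
\]
Now take $c_0$ small.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\delta$ be small and $j=j(\delta)$.
\begin{itemize}
\item[(a)] If $S(t)\le\delta$, then $|1-c_t|\le Ce^{-j}$, and $|(P_t-\Pn)q|\le Ce^{-j}\|q\|_\infty$ for all $q\in\V_j$.
\item[(b)] If $\|g^*\|_{C^s}\le M$, there is $g_\delta\in\HH$ with $P_0e^{g_\delta}=1$, $\|g_\delta-g^*\|_\infty\le Ck(\delta)^{-s}$ and $\|g_\delta\|_\HH\le C\delta^{-\theta/2}$. Here $C$ may depend on $M$.
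\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:S}, \eqref{eq:vh} and Lemma~\ref{lem:approx}(b),
\[
|\Pn q-c_tP_tq|\le\bigl(\delta^{1/4-\theta/2}+(1+\kappa^{-1})e^{-j}\bigr)\|q\|_\infty\le Ce^{-j}\|q\|_\infty .
\]
The choice $q=1$ bounds $|1-c_t|$, and the second claim follows.

(b) Jackson's theorem and Lemma~\ref{lem:approx}(b) give $h\in\HH$ with $\|h-g^*\|_\infty\le\epsilon:=Ck(\delta)^{-s}$ and $\|h\|_\HH\le C\delta^{-\theta/2}$. Fix $o\in\OO$. Since $K_o\ge\kappa$ and $P_0e^{g^*}=1$, there is $\lambda\in[-\epsilon/\kappa,\epsilon/\kappa]$ with $P_0e^{h+\lambda K_o}=1$. Take $g_\delta=h+\lambda K_o$.
\end{proof}

\subsection{A Smoothed Empirical Measure}
For an integer $J\ge2$, let $\Gamma$ be the $L^2(\mu)$ projection onto $\V_J$. Write $\Gamma\psi(o)=\int\Gamma_o\psi\,d\mu$ with $\Gamma_o\in\V_J$, and put
\[
\Lambda(o):=\int\Gamma_o^2\,d\mu,\qquad \zeta(o):=\frac{(\Pn-P^*)\Gamma_o}{p^*(o)} .
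\]
Then $p^*\zeta\in\V_J$, and
\begin{equation}\label{eq:rep}
\langle\psi,\zeta\rangle=(\Pn-P^*)\Gamma\psi,\qquad\psi\in L^2(P^*).
\end{equation}
By \eqref{eq:leg}, $\Lambda\le C\prod_{l\le d}J\min(J,1/\sin\vartheta_l)$. Since $|dx_l|=\frac12\sin\vartheta_l\,d\vartheta_l$, we get
\begin{equation}\label{eq:Lam}
\int\Lambda\,d\mu=4J^d,\qquad\int\Lambda^2d\mu\le CJ^{2d}(\log J)^d,\qquad\int\Lambda^2d\varpi\le CJ^{3d}.
\end{equation}

\begin{lemma}\label{lem:zeta}
Let $J^d=O(n^{1/2})$. For deterministic $\psi$ and $o$,
\begin{equation}\label{eq:four}
\E\langle\psi,\zeta\rangle^4\le C\|\psi\|^4/n^2,\qquad \E\zeta(o)^4\le C\Lambda(o)^2/n^2 .
\end{equation}
Moreover $\E\|\zeta\|^4\le CJ^{2d}/n^2$ and $\E\|\zeta\|_\infty^4\le CJ^{4d}/n^2$.
\end{lemma}

\begin{proof}
Let $q=\Gamma\psi$, so $\|q\|\le C\|\psi\|$. By \eqref{eq:nik},
\[
\E|(\Pn-P^*)q|^4\le C\bigl(n^{-2}\|q\|^4+n^{-3}\|q\|_\infty^2\|q\|^2\bigr)\le Cn^{-2}\|\psi\|^4 .
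\]
This is the first bound in \eqref{eq:four}, and $\psi=\Gamma_o$ gives the second. Minkowski's inequality and \eqref{eq:Lam} then bound $\E\|\zeta\|^4$. For the last bound, apply the second inequality of \eqref{eq:nik} to $p^*\zeta$ and use \eqref{eq:Lam}.
\end{proof}

For the rest of this appendix and in Appendix~\ref{app:C}, take $J=2J(\delta_n)$ and assume $N=o(n^{1/2})$. Then $\|\zeta\|^2=O_P(N/n)$ and $\|\zeta\|_\infty=O_P(N/\sqrt n)$. So the event $\mathcal E=\{\|\zeta\|_\infty\le1/2\}$ has probability tending to one.

On $\mathcal E$, the function $(1+\zeta)p^*$ is the density of a probability measure $\tilde P$. By \eqref{eq:rep}, $\tilde P$ agrees with $\Pn$ on $\V_J$. Lemma~\ref{lem:approx}(a) therefore gives, for $h,h'\in\HH$,
\begin{equation}\label{eq:quad}
|(\Pn-\tilde P)h|\le2\delta_n^{10}\|h\|_\HH,\qquad|(\Pn-\tilde P)[hh']|\le6\delta_n^{10}\|h\|_\HH\|h'\|_\HH .
\end{equation}

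\begin{proposition}\label{prop:path}
Write $I(t)=\KL(P^*\|P_t)$ and suppose that $I(0)<\infty$. On $\mathcal E$, for $0\le t'\le t\le n/\delta_n$,
\begin{equation}\label{eq:path1}
I(t)+\int_{t'}^tS(u)\,du\le C\{I(t')+\|\zeta\|^2+\delta_n^8\}.
\end{equation}
If also $\|g^*\|_{C^s}\le M$, $\delta\ge\delta_n$ is small, and $t\ge\tau(\delta)$, then
\begin{equation}\label{eq:path2}
I(t)\le C\{k(\delta)^{-2s}+\|\zeta\|^2\}.
\end{equation}
\end{proposition}

\begin{proof}
We have $\NN(x)\ge\min(x^2,|x|)/3$ and $\NN(x+y)=e^y\NN(x)+(e^y-1)x+\NN(y)$. Treating $|x|\le1$ and $|x|>1$ separately gives $\NN(x+y)\le C(\NN(x)+y^2)$ for $|y|\le\log2$. Taking $y=\pm\log(1+\zeta)$, we find that for every $P$ with positive density,
\begin{equation}\label{eq:tri}
\KL(\tilde P\|P)\le C\{\KL(P^*\|P)+\|\zeta\|^2\},\qquad \KL(P^*\|P)\le C\{\KL(\tilde P\|P)+\|\zeta\|^2\}.
\end{equation}
By \eqref{eq:quad} and $\|f_t-f_{t'}\|_\HH\le n/\delta_n\le\delta_n^{-2}$,
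\[
\KL(\tilde P\|P_{t'})-\KL(\tilde P\|P_t)=\tilde P(f_t-f_{t'})\ge\int_{t'}^tS(u)\,du-2\delta_n^8 .
\]
With \eqref{eq:tri}, this proves \eqref{eq:path1}.

Next let $Q$ have density $p_0e^{g_\delta}$, with $g_\delta$ from Lemma~\ref{lem:mom}(b). Then $\KL(P^*\|Q)=P^*\NN(g_\delta-g^*)\le Ck(\delta)^{-2s}$. By Theorem~\ref{thm:oracle} and \eqref{eq:quad},
\[
\KL(\tilde P\|P_t)-\KL(\tilde P\|Q)=\tilde P(g_\delta-f_t)\le C\delta^{\theta/2}\le Ck(\delta)^{-2s}.
\]
With \eqref{eq:tri}, this proves \eqref{eq:path2}.
\end{proof}

The event $\mathcal E$ does not involve the pilot. This is why no sample splitting is needed.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In both cases $I(0)=O_P(1)$. By \eqref{eq:path1}, with probability tending to one,
\begin{equation}\label{eq:time}
t\,\uS(t)\le\ell(t)\le n\qquad\text{for all }t\le n/\delta_n .
\end{equation}
Hence $\tau(\delta)\le n/\delta$ for all $\delta\ge\delta_n$. Now apply \eqref{eq:path1} with $t'=0$ under (P1), and \eqref{eq:path2} with $\delta=\delta_n$ under (P2).
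\end{proof}

\section{Linearization of the Flow}\label{app:C}

In this appendix the conditions of Theorem~\ref{thm:main}(b) on the pilot and the tolerance hold. Write $\Pi_*=\Pi_{P^*}$, and define
\[
T\psi:=\Pi_*\int\psi(o)K_o\,dP^*(o)\in\HH,\qquad\psi\in L^2(P^*).
\]
Then $T1=0$, $\|T\psi\|\le\|T\psi\|_\HH\le\|\psi\|$, and
\begin{equation}\label{eq:T}
\langle T\psi,h\rangle_\HH=\langle\psi,\Pi_*h\rangle\quad(h\in\HH),\qquad\langle\psi,T\psi'\rangle=\langle T\psi,T\psi'\rangle_\HH .
\end{equation}
So $T$ is self-adjoint and nonnegative on $L^2(P^*)$. Put
\[
L=T^2,\qquad\hat L\psi=T\bigl((1+\zeta)T\psi\bigr),\qquad W_u=\zeta-e^{-uL}\zeta,\qquad\lambda_n=\frac Nn(\log n)^{d/2}.
\]
Since $W_u=\int_0^uLe^{-rL}\zeta\,dr$, we have $\|W_u\|_\HH\le u\|\zeta\|$. The operator $\hat L$ is self-adjoint, and on $\mathcal E$
\begin{equation}\label{eq:Lhat}
\tfrac12\|T\psi\|^2\le\langle\psi,\hat L\psi\rangle\le\tfrac32\|T\psi\|^2 .
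\end{equation}

\subsection{The Linear Flow}

\begin{lemma}\label{lem:W}
For deterministic $\psi$, $\E\sup_{u\ge0}\langle\psi,W_u\rangle^4\le C\|\psi\|^4/n^2$. Moreover, with suprema over $0\le u\le2n/\delta_n$,
\[
\sup_u\|W_u\|_\infty=O_P(N/\sqrt n),\qquad\sup_u\|W_u^2\|+\sup_u\|e^{-u\hat L}\zeta-e^{-uL}\zeta\|=O_P(\lambda_n).
\]
\end{lemma}

\begin{proof}
Let $\nu(u)=\|e^{-uL}\psi\|^2$. For $x\ge y\ge0$ we have $(x-y)^2\le x^2-y^2$. The spectral theorem thus gives $\|e^{-uL}\psi-e^{-u'L}\psi\|^2\le|\nu(u)-\nu(u')|$. Since $\langle\psi,W_u\rangle=\langle\psi-e^{-uL}\psi,\zeta\rangle$, the first claim follows from \eqref{eq:four} and Section~\ref{sec:max}.

Put $\psi_o=\Gamma_o/p^*$. Then $\Gamma h(o)=\langle\psi_o,h\rangle$ and $\|\psi_o\|^2\le C\Lambda(o)$. Hence $\E\sup_u(\Gamma W_u(o))^4\le C\Lambda(o)^2/n^2$. Integrate this against $\varpi$ and against $\mu$. By \eqref{eq:nik} and \eqref{eq:Lam},
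\[
\E\sup_u\|\Gamma W_u\|_\infty^4\le CN^4/n^2,\qquad\E\sup_u\|(\Gamma W_u)^2\|^2\le C\lambda_n^2 .
\]
Lemma~\ref{lem:approx}(a) and \eqref{eq:nik} give
\begin{equation}\label{eq:Gam}
\|h-\Gamma h\|_\infty\le(1+2J^d)\delta_n^{10}\|h\|_\HH\le\delta_n^9\|h\|_\HH .
\end{equation}
So $\|W_u-\Gamma W_u\|_\infty\le\delta_n^7$ on $\mathcal E$, which proves the two bounds on $W_u$.

Finally, let $V_u=Te^{-uL}\zeta$ and $Z_u=e^{-u\hat L}\zeta-e^{-uL}\zeta$. Then $Z_0=0$ and $\dot Z_u=-\hat LZ_u-T(\zeta V_u)$. On $\mathcal E$, by \eqref{eq:Lhat},
\[
\frac d{du}\|Z_u\|^2\le-\|TZ_u\|^2+2\|TZ_u\|\,\|\zeta V_u\|\le\|\zeta V_u\|^2 .
\]
As $\|V_u\|_\HH\le1$ on $\mathcal E$, \eqref{eq:Gam} gives $\sup_u\|Z_u\|^2\le2\int_0^\infty\|\zeta\,\Gamma V_u\|^2du+\delta_n$ there. Now $\Gamma V_u(o)=\langle Te^{-uL}\psi_o,\zeta\rangle$ and $\int_0^\infty\|Te^{-uL}\psi_o\|^2du\le\|\psi_o\|^2/2$. By Cauchy--Schwarz and \eqref{eq:four},
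\[
\int_0^\infty\E\bigl[\zeta(o)^2(\Gamma V_u(o))^2\bigr]du\le C\Lambda(o)^2/n^2 .
\]
Integrating over $o$ and using \eqref{eq:Lam} completes the proof.
\end{proof}

\subsection{The Nonlinear Flow}
Let $w_t=\log(p_t/p^*)=f_t-g^*$.

\begin{proposition}\label{prop:lin}
We have $\|w_{t_n}\|_\infty=o_P(1)$ and $\inf_{u\ge0}\|e^{w_{t_n}}-1-W_u\|=O_P(n^{-1/2})$.
\end{proposition}

\begin{proof}
Fix $M$. We work on the event where $\|g^*\|_{C^s}\le M$, $\|\zeta\|^2\le MN/n$, $\|\zeta\|_\infty\le MN/\sqrt n$, and the two $O_P$ bounds of Lemma~\ref{lem:W} hold with constant $M$. Its probability is arbitrarily close to one for large $M$ and $n$. For large $n$ it implies $\mathcal E$, and by \eqref{eq:path1} it implies $\ell(n/\delta_n)\le C$ and \eqref{eq:time}. The rest of the argument is deterministic. Constants may depend on $M$, and $n$ is large.

Put $\delta^\circ=\exp(-n^{1/(4s)})$. Since $k_n\ge cn^{1/(2s)}$, we have $\delta_n\le\delta^\circ$. For $\delta\in[\delta_n,\delta^\circ]$, set
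\[
\rho(\delta)=k(\delta)^{-s}+\lambda_n\sqrt{\log n},\qquad\varepsilon(\delta)^2=k(\delta)^{-2s}+N/n .
\]
On this range, $e^{-j(\delta)}$ and every fixed positive power of $\delta$ are smaller than any power of $1/n$. The conditions of Theorem~\ref{thm:main}(b), including $s>d$, give
\begin{equation}\label{eq:small}
\sqrt{\log n}\,\sup_\delta k(\delta)^d\rho(\delta)\to0,\qquad\sqrt{\log n}\,\varepsilon(\delta)^2\le\rho(\delta),\qquad\rho(\delta_n)=O(n^{-1/2}).
\end{equation}
Call $(t,\delta)$ \emph{admissible} if $\delta\in[\delta_n,\delta^\circ]$ and $\tau(\delta)\le t\le n/\delta$. For such pairs, \eqref{eq:path2} gives
\begin{equation}\label{eq:I}
-P^*w_t=P^*\NN(w_t)=I(t)\le C\varepsilon(\delta)^2 .
\end{equation}
We shall bound the continuous function
\[
\Delta(t,\delta):=\rho(\delta)^{-1}\min_{0\le u\le2n/\delta}\|w_t-W_u\| .
\]

\emph{Step 1: a bound on $\Delta$ controls the nonlinearity.}
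Let $(t,\delta)$ be admissible, $k=k(\delta)$ and $u\le2n/\delta$. Then $\|f_t-W_u\|_\HH\le\delta^{-2}$. By Lemma~\ref{lem:approx}(a) and Jackson's theorem, $w_t-W_u$ is uniformly within $Ck^{-s}$ of $\V_{J(\delta)}$. So \eqref{eq:nik} gives
\begin{equation}\label{eq:sup}
\|w_t-W_u\|_\infty\le Ck^d\bigl(\|w_t-W_u\|+k^{-s}\bigr).
\end{equation}
Suppose that $\Delta(t,\delta)\le\Theta$ for a fixed $\Theta$, and take the minimizing $u$. By \eqref{eq:small} and \eqref{eq:sup}, $\|w_t-W_u\|_\infty=o(1/\sqrt{\log n})$ uniformly, so $\|w_t\|_\infty=o(1)$. Using $\NN(w_t)\le w_t^2\le2W_u^2+2(w_t-W_u)^2$, we obtain, for $n\ge n_0(\Theta)$,
\begin{equation}\label{eq:nonlin}
\|w_t\|_\infty\le1,\qquad\|\NN(w_t)\|\le(2M+1)\rho(\delta)/\sqrt{\log n}.
\end{equation}
The constants in \eqref{eq:nonlin} do not depend on $\Theta$.

\emph{Step 2: coarse levels.}
Let $(t,\delta)$ be admissible with $\delta\ge(\delta^\circ)^8$. Then $k\le n^{1/(4s)}$, so $\varepsilon(\delta)^2\le2k^{-2s}$. Put $Q=\max(1,\|w_t\|_\infty)$. By \eqref{eq:I}, $\|w_t\|^2\le3Q\,P^*\NN(w_t)\le CQk^{-2s}$. Now \eqref{eq:sup} with $u=0$ gives $\|w_t\|_\infty\le Ck^{d-s}\sqrt Q$. As $k^{d-s}\to0$, this forces $Q=1$. Hence $\Delta(t,\delta)\le C$.

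\emph{Step 3: continuation in the level.}
Let $t^\circ=\tau(\delta^\circ)$. For $\delta'\in[\delta_n,\delta^\circ]$ and $t\in[t^\circ,n/\delta']$, put $\delta(t)=\max\{\delta',\uS(t)\}$. By \eqref{eq:time}, $(t,\delta(t))$ is admissible. The function
\[
F(\delta'):=\max_{t^\circ\le t\le n/\delta'}\Delta(t,\delta(t))
\]
is continuous, and $F(\delta^\circ)\le C$ by Step 2. We will find a constant $C_1\ge F(\delta^\circ)$ such that, for each fixed $\Theta$, all $n\ge n_0(\Theta)$ and all $\delta'$,
\begin{equation}\label{eq:boot}
F(\delta')\le\Theta\quad\Longrightarrow\quad F(\delta')\le C_1 .
\end{equation}
With $\Theta=2C_1$, continuity then gives $F(\delta_n)\le C_1$, and in particular $\Delta(t_n,\delta_n)\le C_1$. The proposition follows from this, Step 1 and \eqref{eq:small}.

So assume $F(\delta')\le\Theta$. We use this only through \eqref{eq:nonlin}, so no constant below depends on $\Theta$. For $u\in[t^\circ,n/\delta']$, \eqref{eq:quad} and $\|v_u\|_\HH\le1$ give
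\begin{equation}\label{eq:v}
\|v_u\|^2\le2\tilde Pv_u^2\le2S(u)+12\delta_n^{10}.
\end{equation}
Since $p_u\le3p^*$, \eqref{eq:S} yields $\dot S\le CS(S+\delta_n^{10})$ on this interval. The minimum $\uS(u)$ is attained in $[t^\circ,u]$, and $\int_0^{n/\delta_n}(S+\delta_n^{10})\le C$. Gr\"onwall's inequality and Lemma~\ref{lem:mom}(a) now give
\begin{equation}\label{eq:mono}
S(u)\le C\uS(u)\le C\delta(u),\qquad|1-c_u|\le n^{-2}.
\end{equation}

\emph{Step 4: an equation for the residual.}
Fix $t\in[t^\circ,n/\delta']$, and write $\delta=\delta(t)$, $\rho=\rho(\delta)$ and $\varepsilon=\varepsilon(\delta)$. By Step 2 we may assume $\delta<(\delta^\circ)^8$. Then $t':=\tau(\delta^{1/8})$ lies in $[t^\circ,t]$, and $t'\le n\delta^{-1/8}$. For $u\in[t',t]$ we have $\delta\le\delta(u)\le\delta^{1/8}$. Hence $\rho(\delta(u))\le C\rho$ and $\varepsilon(\delta(u))\le C\varepsilon$. For these $u$, define
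\begin{align*}
z_u&:=1+\zeta-c_ue^{w_u}=\zeta-w_u-\NN(w_u)+(1-c_u)e^{w_u},\\
\bar z_u&:=\zeta-w_{t'}-\Pi_*(f_u-f_{t'}).
\end{align*}
By \eqref{eq:I}, $|P^*(f_u-f_{t'})|\le C\varepsilon^2$. So \eqref{eq:proj}, \eqref{eq:small}, \eqref{eq:nonlin} and \eqref{eq:mono} give
\begin{equation}\label{eq:zz}
\|z_u-(\zeta-w_u)\|+\|z_u-\bar z_u\|\le C\rho/\sqrt{\log n}.
\end{equation}
By \eqref{eq:bc}, \eqref{eq:quad} and $T1=0$, with errors measured in $\HH$,
\begin{equation}\label{eq:Tz}
\Pi_*v_u=Tz_u+O(\delta_n^{10}),\qquad\Pi_*D_u=T\bigl((1+\zeta)v_u-b_u(e^{w_u}-1)\bigr)+O(\delta_n^{10}).
\end{equation}
Since $\frac d{du}\bar z_u=-\Pi_*D_u$, it follows that
\begin{equation}\label{eq:ode}
\frac d{du}\bar z_u=-\hat L\bar z_u-\hat L(z_u-\bar z_u)-T\eta_u+O(\delta_n^{10}),
\end{equation}
where $\eta_u:=(1+\zeta)(v_u-\Pi_*v_u)-b_u(e^{w_u}-1)$.

As $\|w_u\|_\infty\le1$, \eqref{eq:I} gives $\|e^{w_u}-1\|\le C\varepsilon$. Since $P_uv_u=0$, we also have $|P^*v_u|=|\langle e^{w_u}-1,v_u\rangle|\le C\varepsilon\|v_u\|$. By \eqref{eq:proj}, \eqref{eq:b} and \eqref{eq:v}, $\|\eta_u\|^2\le C\varepsilon^2(S(u)+\delta_n^{10})$. By \eqref{eq:path1} and \eqref{eq:I}, $\int_{t'}^tS\le C\varepsilon^2$. Therefore
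\begin{equation}\label{eq:eta}
\int_{t'}^t\|\eta_u\|^2du\le C\varepsilon^4\le C\rho^2 .
\end{equation}

\emph{Step 5: variation of constants.}
Put $\alpha=n^{-4}/\delta$ and $\bar u=t-t'+\alpha$. Then $\bar u\le2n/\delta$ and $t/\alpha\le n^5$. Running the linear flow for the extra time $\alpha$ barely changes $z_t$, because the score at time $t$ is small. Indeed, $(1-e^{-x})^2\le x$ for $x\ge0$, so \eqref{eq:Lhat}, \eqref{eq:Tz}, \eqref{eq:proj}, \eqref{eq:v} and \eqref{eq:mono} give
\begin{equation}\label{eq:low}
\|z_t-e^{-\alpha\hat L}z_t\|^2\le\tfrac32\alpha\|Tz_t\|^2\le C\alpha\delta=Cn^{-4}.
\end{equation}
Solving \eqref{eq:ode},
\[
e^{-\alpha\hat L}\bar z_t=e^{-\bar u\hat L}\zeta-e^{-\bar u\hat L}w_{t'}-\int_{t'}^te^{-(t-u+\alpha)\hat L}\bigl\{\hat L(z_u-\bar z_u)+T\eta_u\bigr\}du+O(\delta_n^8).
\]
For $\|\psi\|=1$, the spectral theorem and \eqref{eq:Lhat} give
\begin{gather*}
\int_\alpha^{\alpha+t}\|\hat Le^{-r\hat L}\psi\|\,dr\le\Bigl(\log(1+t/\alpha)\int_0^\infty r\|\hat Le^{-r\hat L}\psi\|^2dr\Bigr)^{1/2}\le C\sqrt{\log n},\\
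\int_0^\infty\|Te^{-r\hat L}\psi\|^2dr\le1,\qquad\|Te^{-\bar u\hat L}\psi\|^2\le1/\bar u\le1/\alpha .
\end{gather*}
Pair the integral term with $\psi$. The first two bounds, with \eqref{eq:zz} and \eqref{eq:eta}, show that its norm is at most $C\rho$.

It remains to treat $w_{t'}$. Let $h=f_{t'}-g_\delta$, with $g_\delta$ from Lemma~\ref{lem:mom}(b). Then $\|h\|_\HH\le Cn\delta^{-1/8}$ and $\|w_{t'}-h\|_\infty\le C\rho$. By \eqref{eq:I}, $|P^*h|\le C\rho$, so \eqref{eq:proj} gives $\|w_{t'}-\Pi_*h\|\le C\rho$. For $\psi'=e^{-\bar u\hat L}\psi$, \eqref{eq:T} and the third bound give
\[
|\langle\psi',\Pi_*h\rangle|\le\|T\psi'\|_\HH\|h\|_\HH\le\|T\psi'\|^{1/2}\|h\|_\HH\le\alpha^{-1/4}\|h\|_\HH\le Cn^2\delta^{1/8}\le\rho .
\]
Thus $\|e^{-\bar u\hat L}w_{t'}\|\le C\rho$, and so $\|e^{-\alpha\hat L}\bar z_t-e^{-\bar u\hat L}\zeta\|\le C\rho$.

Together with \eqref{eq:zz} and \eqref{eq:low}, this gives $\|\zeta-w_t-e^{-\bar u\hat L}\zeta\|\le C\rho$. Replacing $\hat L$ by $L$ costs at most $M\lambda_n$. Hence $\|w_t-W_{\bar u}\|\le C\rho$, which proves \eqref{eq:boot}.
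\end{proof}

\section{Efficiency and Sharpness}\label{app:D}

\subsection{Proof of Asymptotic Linearity and Efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases Theorem~\ref{thm:rate} gives $\KL(P^*\|\hat P_n)=o_P(n^{-1/2})$. Hence $R(\hat P_n)=o_P(n^{-1/2})$. In case (b) this step also uses the first claim of Proposition~\ref{prop:lin}. It remains to show that $(\hat P_n-\Pn)\phi^*=o_P(n^{-1/2})$.

Let $j=j(\delta_n)$. In case (a), let $q\in\V_j$ be a Jackson approximation of $\phi^*$. In case (b), let $q$ be the $L^2(P^*)$ projection of $\phi^*$ onto $\V_j$. In both cases $\psi_n:=\phi^*-q$ is deterministic, $\|\psi_n\|\to0$ and $\|q\|_\infty\le Cj^d$. Write
\[
(\hat P_n-\Pn)\phi^*=(\hat P_n-\Pn)q-(\Pn-P^*)\psi_n+(\hat P_n-P^*)\psi_n .
\]
By Lemma~\ref{lem:mom}(a), the first term is $O(j^de^{-j})=o(n^{-1/2})$. The second is $O_P(\|\psi_n\|n^{-1/2})$.

In case (a), Pinsker's inequality and Theorem~\ref{thm:rate} bound the third term by
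\[
\|\psi_n\|_\infty\sqrt{2\KL(P^*\|\hat P_n)}=O_P\bigl(r_nk_n^{-\beta}+k_n^{d/2-\beta}n^{-1/2}\bigr)=o_P(n^{-1/2}).
\]
In case (b), the third term equals $\langle\psi_n,e^{w_{t_n}}-1\rangle$. By Proposition~\ref{prop:lin} and Lemma~\ref{lem:W}, its absolute value is at most
\[
\sup_u|\langle\psi_n,W_u\rangle|+\|\psi_n\|\,O_P(n^{-1/2})=O_P(\|\psi_n\|n^{-1/2})=o_P(n^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Proof of Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Here $R(P)=H^2(P,P^*)\le\KL(P^*\|P)$, so Assumption~\ref{ass:KL} holds. Pass to a subsequence on which $k_n^d\ge cn^{1/2}$. By Lemma~\ref{lem:mom}(a), $(\hat P_n-\Pn)\phi^*=o(n^{-1})$. So \eqref{eq:eff} would imply that $H^2:=H^2(\hat P_n,P^*)=o_P(n^{-1/2})$.

Define $\zeta$ with $J=\min\{j(\delta_n),\lfloor n^{1/(2d)}\rfloor\}$, so that $J^d\asymp n^{1/2}$. Since $p^*$ is constant, $\zeta\in\V_J$. Also $(\Pn-P^*)\zeta=\|\zeta\|^2$ by \eqref{eq:rep}, and $\|\zeta\|_\infty=O_P(1)$ by Lemma~\ref{lem:zeta}. Use Lemma~\ref{lem:mom}(a) and the identity $p-p^*=(\sqrt p-\sqrt{p^*})^2+2\sqrt{p^*}(\sqrt p-\sqrt{p^*})$ to get
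\[
\|\zeta\|^2=(\hat P_n-P^*)\zeta+o_P(n^{-1})\le H^2\|\zeta\|_\infty+2H\|\zeta\|+o_P(n^{-1}).
\]
It would follow that $n^{1/2}\|\zeta\|^2\to0$ in probability. This variable has bounded second moment by Lemma~\ref{lem:zeta}, so its mean would tend to zero. But expansion in an orthonormal basis of $\V_J$ containing the constant function gives $\E\|\zeta\|^2=(4J^d-1)/n\ge cn^{-1/2}$. This is a contradiction.

(b) Fix an integer $l\ge\max(s,\beta)+2$, put $m=J(\delta_n)+2l$, and define
\[
\chi_n(o)=(\sin\vartheta_1)^{2l-1}\cos(m\vartheta_1),\qquad x_1=(1+\cos\vartheta_1)/2 .
\]
For $q\in\V_{J(\delta_n)}$, the product $q\sin^{2l}\vartheta_1$ is a cosine polynomial in $\vartheta_1$ of degree less than $m$. Hence $\langle q,\chi_n\rangle=0$, and in particular $P^*\chi_n=0$. By the Riemann--Lebesgue lemma, $\|\chi_n\|^2$ has a positive limit. Each derivative in $x_1$ lowers the power of $\sin\vartheta_1$ by at most two and contributes a factor $O(m)$. By interpolation between integer orders, $\|\chi_n\|_{C^a}\le Ck_n^a$ for $0\le a\le l-1$.

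Take $p_0=p^*e^{r_n\chi_n}/P^*e^{r_n\chi_n}$. By Hoeffding's lemma, $\KL(P^*\|P_0)=\log P^*e^{r_n\chi_n}\le r_n^2$. Also $\|g^*\|_{C^s}\le Cr_nk_n^s$. The function $w=\log(\hat p_n/p^*)$ equals $r_n\chi_n+f_{t_n}$ up to a constant. By Theorem~\ref{thm:rate}, $t_n\le n/\delta_n$ with probability tending to one. In that case $|\langle f_{t_n},\chi_n\rangle|\le\delta_n^8$ by Lemma~\ref{lem:approx}(a). Moreover $|P^*[\chi_n\NN(w)]|\le\KL(P^*\|\hat P_n)$. Theorem~\ref{thm:rate} therefore gives
\[
(\hat P_n-P^*)\chi_n=P^*\bigl[\chi_n\{w+\NN(w)\}\bigr]=r_n\|\chi_n\|^2+O_P(r_n^2)+o_P(n^{-1/2}).
\]

Consider the linear maps $\Phi_n\varphi=n^{1/2}(\hat P_n-P^*)\varphi$. They are continuous from the Banach space $C^\beta$ into the space of random variables with convergence in probability. The functions $k_n^{-\beta}\chi_n$ are bounded in $C^\beta$. By the last display, $\Phi_n(k_n^{-\beta}\chi_n)$ is not bounded in probability. If $(\Phi_n\varphi)_n$ were bounded in probability for every $\varphi$, the Banach--Steinhaus theorem \cite[Theorems 2.4 and 2.6]{Rudin} would make the maps $\Phi_n$ uniformly bounded on bounded sets. Hence some fixed $\varphi\in C^\beta$ has the stated property.
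\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
By Theorem~\ref{thm:sharp}(a), we may assume that $a_n:=k_n^d/\sqrt n\to0$. We apply Theorem~\ref{thm:sharp}(b) three times, noting that $\Psi(P)=P\varphi$ has $R=0$.

For $\beta=d/2$, take $r_n=(a_n/n)^{1/4}=o(n^{-1/4})$. Then $n^{1/2}r_nk_n^{-d/2}=a_n^{-1/4}\to\infty$.

For $s=d$, take $\beta=0$ and $r_n=k_n^{-d}$. Then $\|g^*\|_{C^d}\le C$ and $n^{1/2}r_n=1/a_n\to\infty$.

For $\delta_n=n^{-b}$ we have $k_n=O(\log n)$. So $r_n=n^{-\gamma}$ meets the condition for every finite $\beta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} A.~R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \emph{Ann. Statist.} 19 (1991), 1347--1369.

\bibitem{BR} P.~J. Bickel and Y. Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31 (2003), 1033--1053.

\bibitem{BXF} D. Bruns-Smith, Z. Xie and A. Feller. Ridge boosting is both robust and efficient. arXiv:2510.22083, 2025.

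\bibitem{CLM} H. Chen, Y. Liu and I. Malenica. Kernel debiased plug-in estimation based on the universal least favorable submodel. arXiv:2603.08945, 2026.

\bibitem{Cho} B. Cho, Y. Mukhin, K. Gan and I. Malenica. Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. \emph{Proc. ICML}, PMLR 235, 2024.

\bibitem{HW} D.~A. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.} 49 (2021).

\bibitem{Hou} Y. Hou, Z. Zhao, Y. Li and M. van der Laan. HAL-MLE log-splines density estimation (Part I: univariate). arXiv:2602.16259, 2026.

\bibitem{LR} H. Lin and M. Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870, 2025.

\bibitem{LB} Y. Lin and L.~D. Brown. Statistical properties of the method of regularization with periodic Gaussian reproducing kernel. \emph{Ann. Statist.} 32 (2004).

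\bibitem{LLM} Y. Liu, P. Lopatto and I. Malenica. One-step TMLE for weighted average treatment effects. arXiv:2604.00198, 2026.

\bibitem{Minh} H.~Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. \emph{Constr. Approx.} 32 (2010), 307--338.

\bibitem{QLC} H. Qiu, A. Luedtke and M. Carone. Universal sieve-based strategies for efficient estimation using machine learning tools. \emph{Bernoulli} 27 (2021).

\bibitem{Rudin} W. Rudin. \emph{Functional Analysis}, 2nd ed. McGraw-Hill, 1991.

\bibitem{Shen} X. Shen. On methods of sieves and penalization. \emph{Ann. Statist.} 25 (1997), 2555--2591.

\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.

\bibitem{Timan} A.~F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.

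\bibitem{vdLBC} M.~J. van der Laan, D. Benkeser and W. Cai. Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607, 2019.

\bibitem{vdLG} M.~J. van der Laan and S. Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{Int. J. Biostat.} 12 (2016), 351--378.

\bibitem{vdLR} M.~J. van der Laan and D. Rubin. Targeted maximum likelihood learning. \emph{Int. J. Biostat.} 2 (2006).

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{YRC} Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. \emph{Constr. Approx.} 26 (2007), 289--315.

\end{thebibliography}

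\end{document}
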